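\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\pos}{\mathrm{pos}}

\title{Sharp complexity analysis of kernel learning FBSDE filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel learning forward backward SDE filter stores the filtering density as a sum of $L$ isotropic Gaussian kernels, and trains a weight and a bandwidth for each of them. Lyu and Bao derived the rate $L^{-2/(4+d)}$ in dimension $d$ from one common bandwidth, and suggested that individual bandwidths could do better.

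We determine the limit of any such improvement for a partially observed Brownian motion. The least number of kernels that reaches relative $L^2$ error $\varepsilon$ is $\exp(\cE d+\sqrt{\cV d}\,\Phi^{-1}(1-\varepsilon^2)+o(\sqrt d))$, with explicit $\cE,\cV>0$. The lower bound allows arbitrary centers, unbounded signed weights, and a different radial profile for every kernel. We also find the exact exponents for a common bandwidth and for nonnegative weights. With signed weights, individual bandwidths lower the exponent unless exactly half of the coordinates are observed. With nonnegative weights, they never lower it.
\end{abstract}

\section{Introduction}

A filter computes the conditional distribution of a hidden state $S_t\in\R^d$ given noisy observations $O_t$. A numerical filter has to store this distribution in some finite form, and the size of that form limits the dimensions in which the filter can be used.

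For linear Gaussian systems a mean and a covariance matrix are enough (Kalman and Bucy \cite{KB}). Nonlinear systems are treated with sums of Gaussians (Alspach and Sorenson \cite{AS}) or with particles (Gordon, Salmond and Smith \cite{GSS}). Particle weights are known to collapse in high dimension unless the sample is extremely large (Bengtsson, Bickel and Li \cite{BBL}).

The kernel learning FBSDE filter (Archibald and Bao \cite{AB}) was designed for high-dimensional problems. It computes density values at sample points and fits them with $L$ Gaussian kernels. Lyu and Bao \cite{LB} study its convergence and give the rate $L^{-2/(4+d)}$ for the kernel learning step. In their Section 4.1 they point out that this rate comes from a uniform bandwidth, while the algorithm trains one bandwidth per kernel and may therefore converge faster. We ask how much this freedom can gain, and whether it can remove the exponential dependence on $d$.

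In fixed dimension, approximation by Gaussians of variable width is studied by Hangelbroek and Ron \cite{HR}, and lower bounds for location mixtures are obtained from moment matrices by Ma, Wu and Yang \cite{MWY}. In high dimension, the closest results concern sums of ridge functions (Eldan and Shamir \cite{ES}). Daniely \cite{Da} and Bortolotto, Ganacim and Oliveira \cite{BGO} bound the correlation of a single unit with a symmetric target, degree by degree, which gives lower bounds when the weights are controlled. Zhu and Ren \cite{ZR} handle unbounded weights by comparing the trace and the Frobenius norm of a low rank matrix. They also report a research note that removes the weight restriction of \cite{BGO}.

A related line of work in quantum optics bounds the number of Gaussians in a superposition (Cottier and Chabaud \cite{CC}). Wei, Wu, Liu and Liu \cite{WWLL} prove exponential lower bounds, at any fixed error, for tensor powers of every non-Gaussian function. Their bounds do not apply to Gaussian targets and do not identify the optimal exponent.

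In this paper the target is a Kalman--Bucy posterior, and we find the optimal exponent together with the second order term. To our knowledge neither was known. The main step is Lemma \ref{lem:corr}: the squared correlation of a sum of $L$ zonal harmonics with a harmonic invariant under $O(p)\times O(q)$ is at most $L$ times what one zonal harmonic achieves, up to a polynomial factor. The comparison of trace and rank used there is classical, and is also the tool of \cite{ZR}. The new point is to combine it with a group average and a Mellin transform so that nothing is lost in the exponent. Our upper bounds use Maurey's sampling argument (Pisier \cite{Pi}).

Section 2 recalls the filter and introduces the example. Section 3 describes the algorithm and defines the kernel classes and their exponents. Section 4 contains the proofs and ends with the main result, Theorem \ref{thm:main}. Section 5 concludes.

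\section{FBSDE Filter}

The state $S_t\in\R^d$ and the observation $O_t\in\R^{d_y}$ solve
\[
dS_t=g(S_t)dt+\sigma_tdW_t,\qquad dO_t=h(S_t)dt+dV_t,
\]
where $W$ and $V$ are independent Brownian motions. Between observation times the density of the state follows the Fokker--Planck equation. The FBSDE filter evaluates its solution through a Feynman--Kac representation, and then applies Bayes' formula \cite{AB,LB}.

We use the following example, with $d\ge3$ and $1\le d_y<d$:
\begin{equation}\label{eq:model}
dS_t=dW_t,\qquad dO_t=(S_t^1,\dots,S_t^{d_y})\,dt+dV_t,\qquad S_0\sim N(0,I_d).
\end{equation}
The conditional variance of an observed coordinate solves $v'=1-v^2$ with $v(0)=1$, so it stays equal to $1$. Hence the filtering density $f$ at time $T>0$ is Gaussian with covariance
\[
\operatorname{diag}(I_{d_y},\kappa I_{d-d_y}),\qquad \kappa=1+T.
\]
Only its mean depends on the observations. Put
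\[
p=\min(d_y,d-d_y),\qquad q=d-p,\qquad \gamma=p/d\le\tfrac12,\qquad r=\tfrac12\log\kappa .
\]

All kernel classes and relative errors below are invariant under translations, dilations and orthogonal maps. For any real $t$ we can therefore choose coordinates $z=(x,y)\in\R^p\times\R^q$ in which
\begin{equation}\label{eq:f}
f(x,y)=\text{const}\cdot\exp\Big(-\tfrac12e^{\pm2t}|x|^2-\tfrac12e^{\mp2(r-t)}|y|^2\Big).
\end{equation}
The upper signs apply when $x$ is the observed block. The choice of $t$ is a choice of the unit of length.

\section{FBSDE Filter Algorithm}

One time step of the algorithm in \cite{LB} has four parts.

(1) Prediction: move $N$ samples forward, and estimate the prior density at each of them from $M$ backward samples.

(2) Update: multiply these values by the likelihood and normalize.

(3) Kernel learning: select $L$ centers $c_l$ among the samples, and fit
\begin{equation}\label{eq:u}
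u(z)=\sum_{l=1}^L\alpha_l\exp\big(-|z-c_l|^2/\lambda_l^2\big)
\end{equation}
to the updated values by stochastic gradient descent in $(\alpha_l,\lambda_l)$.

(4) Resampling: refresh the samples using draws from $u$.

The density estimate always has the form \eqref{eq:u}. A lower bound for such sums thus holds for every run of the algorithm, whatever the values of $N$, $M$, $\Delta t$ and the training schedule. We compare four classes of $L$-term sums, all with free centers:
\begin{itemize}
\item[$\rad$:] sums $\sum_{l\le L}\phi_l(|z-c_l|)$ with arbitrary real profiles, each summand in $L^2(\R^d)$;
\item[$\ind$:] sums \eqref{eq:u} with real weights and individual bandwidths;
\item[$\com$:] sums \eqref{eq:u} with real weights and one freely chosen common bandwidth;
\item[$\pos$:] sums \eqref{eq:u} with nonnegative weights and individual bandwidths.
\end{itemize}
Positive weights are prescribed in \cite{AB}, and they make step (4) easy. For a class $\star$ and $0<\varepsilon<1$ define
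\[
e_\star(L)=\inf_u\frac{\|f-u\|_2}{\|f\|_2},\qquad L_\star(\varepsilon)=\min\{L:e_\star(L)<\varepsilon\}.
\]
The estimate $u=0$ has error $1$.

We now define the constants in the result. Let $\theta>0$ and $\rho\in(0,r)$ be the unique solutions of
\begin{equation}\label{eq:theta}
\theta(1+\theta)=\gamma(1-\gamma)\sinh^2r,\qquad \gamma\sinh2\rho=(1-\gamma)\sinh2(r-\rho).
\end{equation}
Let $G(s)=(1+s)\log(1+s)-s\log s$ and $\psi(t)=G(\sinh^2t)$. Set
\begin{align*}
\cE_\ind&=\frac12\int_0^\theta\log\frac{(1+s)(\gamma+s)}{s(1-\gamma+s)}\,ds,
&\cV&=\frac{\gamma}{2(1-\gamma)}\big(\sinh2\rho\,\log\coth\rho\big)^2,\\
\cE_\com&=\frac12\min_{t\in\R}\big[\gamma\psi(t)+(1-\gamma)\psi(r-t)\big],
&\cE_\pos&=\Big(1-\frac{d_y}d\Big)\Big(\log\frac{\kappa+1}{2\sqrt\kappa}+\frac{\kappa-1}{2\kappa}\Big).
\end{align*}
For $t>0$ and $v=\log\coth t$ we have
\begin{equation}\label{eq:psi}
\psi'(t)=2\sinh2t\,\log\coth t=2v/\sinh v .
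\end{equation}
Thus $\psi$ is even, $\psi'(0)=0$, and $\psi''>0$ on $(0,\infty)$. The minimum in $\cE_\com$ is attained at the unique $t_*\in(0,r)$ with $\gamma\psi'(t_*)=(1-\gamma)\psi'(r-t_*)$.

\section{Complexity Analysis for kernel learning FBSDE filter}

Limits $d\to\infty$ are taken with $T$ and $d_y/d$ fixed. Implied constants may depend on these two numbers and on $\varepsilon$. We write $\|\cdot\|$ for the $L^2$ norm and $\Phi$ for the standard normal distribution function. Except in subsection \ref{sec:other}, we normalize $\|f\|=1$. We use the notation
\[
P=p/2,\qquad Q=q/2,\qquad D=d/2,\qquad (a)_j=a(a+1)\cdots(a+j-1).
\]

Maurey's argument is used in the following form. If a random element $X$ of a Hilbert space satisfies $\|X\|^2\le B$, then some average of $m$ values of $X$ lies within $\sqrt{B/m}$ of $E[X]$. Indeed, the average of $m$ independent copies has variance at most $B/m$.

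\subsection{Spherical harmonic correlation analysis}

Let $\cH_n$ be the space of homogeneous harmonic polynomials of degree $n$ on $\R^d$. It carries the inner product $\langle\cdot,\cdot\rangle_S$ of the uniform probability measure on the unit sphere. For a unit vector $\beta$, the zonal harmonic $Z_\beta^j\in\cH_{2j}$ is defined by $\langle H,Z^j_\beta\rangle_S=H(\beta)$ for all $H\in\cH_{2j}$. We need three standard facts (Axler, Bourdon and Ramey \cite[Chapter 5]{ABR}).

(i) The elements of $\cH_{2j}$ invariant under all orthogonal maps fixing $\beta$ are the multiples of $Z^j_\beta$. They are linear combinations of the polynomials $(\beta\cdot z)^{2j-2i}|z|^{2i}$.

(ii) $\displaystyle\|Z^j_\beta\|_S^2=\dim\cH_{2j}=\frac{D+2j-1}{D-1}\cdot\frac{(D-1)_j(D-\frac12)_j}{j!\,(\frac12)_j}$.

(iii) $H(\partial)H=4^j(D)_{2j}\|H\|_S^2$ for $H\in\cH_{2j}$.

The density $f$ is invariant under $K=O(p)\times O(q)$. The $K$-invariant polynomials are the polynomials in $|x|^2$ and $|y|^2$. Since $\Delta_x|x|^{2i}=4i(P+i-1)|x|^{2i-2}$, the $K$-invariant elements of $\cH_{2j}$ are the multiples of
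\[
U_j(x,y)=\sum_{i=0}^j(-1)^i\binom ji\frac{|x|^{2(j-i)}|y|^{2i}}{(P)_{j-i}(Q)_i}.
\]
On harmonic polynomials $\Delta_y=-\Delta_x$. Vandermonde's identity therefore gives
\[
U_j(\partial)U_j=\sum_{i=0}^j\binom ji\frac{\Delta_x^jU_j}{(P)_{j-i}(Q)_i}=\frac{(D+j-1)_j}{(P)_j(Q)_j}\,4^jj!,
\]
and by (iii)
\begin{equation}\label{eq:Unorm}
\|U_j\|_S^2=\frac{D-1}{D+2j-1}\cdot\frac{j!}{(P)_j(Q)_j(D-1)_j}.
\end{equation}
For a unit vector $\beta\in\R^p\times\{0\}$ we have $U_j(\beta)=1/(P)_j$. The squared correlation of $Z_\beta^j$ with $U_j$ is then $1/R_j$, where
\begin{equation}\label{eq:R}
R_j=(P)_j^2\,\|U_j\|_S^2\dim\cH_{2j}=\frac{(D-\frac12)_j(P)_j}{(\frac12)_j(Q)_j}=\prod_{i=0}^{j-1}\frac{(d-1+2i)(p+2i)}{(1+2i)(q+2i)}.
\end{equation}
Every factor is at least $1$, so $R_j$ is nondecreasing in $j$. The next lemma shows that cancellation between large weights improves on this correlation only by a polynomial factor per term.

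\begin{lemma}\label{lem:corr}
Let $H=\sum_{l=1}^L\alpha_lZ^j_{\beta_l}$, with arbitrary real $\alpha_l$ and arbitrary unit vectors $\beta_l\in\R^d$. Then
\[
\langle H,U_j\rangle_S^2\le\frac{(j+1)^3L}{R_j}\,\|H\|_S^2\,\|U_j\|_S^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a trace inequality.} Write $y=(y',w)\in\R^p\times\R^{q-p}$, and introduce the orthogonal coordinates
\begin{equation}\label{eq:rot}
\xi=(x+y')/\sqrt2,\qquad\eta=(x-y')/\sqrt2,\qquad w.
\end{equation}
For fixed $w$, regard $H(z)e^{-|z|^2/2}$ as the kernel $T_w(\xi,\eta)$ of an operator on $L^2(\R^p)$. Let $\beta_l'$ be the $\xi$-component of $\beta_l$. By (i), the $l$-th term of this kernel, as a function of $\xi$, lies in the span of
\[
(\beta_l'\cdot\xi)^a|\xi|^{2b}e^{-|\xi|^2/2},\qquad a+2b\le2j.
\]
There are $(j+1)^2$ such pairs $(a,b)$, so $T_w$ has rank at most $(j+1)^2L$. Its trace is
\[
\Lambda H(w):=\int T_w(\xi,\xi)\,d\xi=2^{-P}\int_{\R^p}H(x,0,w)\,e^{-(|x|^2+|w|^2)/2}dx .
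\]
The squared trace of an operator is at most its rank times its squared Hilbert--Schmidt norm. We integrate this inequality in $w$, and use $\int|z|^{4j}e^{-|z|^2}dz=\pi^D(D)_{2j}$, to get
\begin{equation}\label{eq:trace}
\|\Lambda H\|^2\le(j+1)^2L\,\pi^D(D)_{2j}\|H\|_S^2 .
\end{equation}
If $p=q$ there is no variable $w$, and $\|\Lambda H\|$ is an absolute value.

\emph{Step 2: averaging.} For every $k\in K$, the function $H\circ k$ is again a sum of $L$ zonal harmonics, with the same norm as $H$. The average of $H\circ k$ over $K$ is the orthogonal projection $\langle H,U_j\rangle_SU_j/\|U_j\|_S^2$. Since $\Lambda$ is linear, \eqref{eq:trace} and the triangle inequality give
\begin{equation}\label{eq:avg}
\frac{\langle H,U_j\rangle_S^2}{\|U_j\|_S^4}\,\|\Lambda U_j\|^2\le(j+1)^2L\,\pi^D(D)_{2j}\|H\|_S^2 .
\end{equation}

\emph{Step 3: a lower bound for $\|\Lambda U_j\|$.} From $\int_{\R^p}|x|^{2i}e^{-|x|^2/2}dx=(2\pi)^P2^i(P)_i$ we obtain
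\[
\Lambda U_j(w)=\pi^P2^jF_j(|w|^2/2),\qquad F_j(v)=e^{-v}\sum_{i=0}^j(-1)^i\binom ji\frac{v^i}{(Q)_i}.
\]
By the Chu--Vandermonde identity, the Mellin transform of $F_j$ is
\[
\int_0^\infty v^{s-1}F_j(v)\,dv=\Gamma(s)\sum_{i=0}^j(-1)^i\binom ji\frac{(s)_i}{(Q)_i}=\Gamma(s)\frac{(Q-s)_j}{(Q)_j},\qquad\operatorname{Re}s>0 .
\]
Suppose $q>p$. In polar coordinates, $\int F_j(|w|^2/2)^2dw$ is a multiple of $\int_0^\infty v^{Q-P-1}F_j(v)^2dv$. By Plancherel's theorem, this is a multiple of the squared $L^2$ norm of the Mellin transform on the line $\operatorname{Re}s=(Q-P)/2$. Neither constant depends on $j$.

On that line $\operatorname{Re}(Q-s)=D/2$, so $|(Q-s)_j|\ge(D/2)_j$. We compare with the case $j=0$, where $\int F_0(|w|^2/2)^2dw=\pi^{Q-P}$, and find
\begin{equation}\label{eq:mellin}
\|\Lambda U_j\|^2\ge\pi^D4^j\,\frac{(D/2)_j^2}{(Q)_j^2}.
\end{equation}
If $q=p$, then \eqref{eq:mellin} is an equality, because $F_j(0)=1$ and $D/2=Q$.

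\emph{Step 4: collecting constants.} Insert \eqref{eq:mellin} into \eqref{eq:avg}. Using \eqref{eq:Unorm}, \eqref{eq:R} and $(D)_{2j}=4^j(\frac D2)_j(\frac{D+1}2)_j$, we get for $H\ne0$
\[
\frac{\langle H,U_j\rangle_S^2}{\|H\|_S^2\|U_j\|_S^2}\le\frac{(j+1)^2L}{R_j}\prod_{i=0}^{j-1}\Big(\frac{D-1+2i}{D+2i}\cdot\frac{2D-1+2i}{2D-2+2i}\cdot\frac{2i+2}{2i+1}\Big).
\]
In each factor, the first two fractions have product at most $1$, and the third is at most $(i+2)/(i+1)$. The whole product is therefore at most $j+1$.
\end{proof}

\subsection{Individual bandwidth complexity analysis}

Let $\cP_n$ be the space of polynomials of degree at most $n$, multiplied by $e^{-|z|^2/2}$. Let $\Pi_\ell$ be the orthogonal projection of $L^2(\R^d)$ that keeps the harmonic component of degree $\ell$ on every sphere about the origin. The space $\cP_n$ is the sum of the spaces $|z|^{2b}e^{-|z|^2/2}\cH_\ell$ with $\ell+2b\le n$. Hence the projection onto $\cP_n$ commutes with every $\Pi_\ell$.

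Take $t=\rho$ in \eqref{eq:f}. As $f$ is an even unit vector, we can define a pair of random integers $(I,J)$ by letting $\Pr(I=i,J=j)$ be the squared norm of the component of $\Pi_{2j}f$ in $\cP_{2i}\ominus\cP_{2i-1}$. Thus $2I$ is the Hermite degree of $f$, $2J$ is its harmonic degree, and $0\le J\le I$.

\begin{lemma}\label{lem:two}
For all integers $L,m\ge1$ and $n\ge0$,
\[
e_\rad(L)^2\ge E\Big[\Big(1-\frac{(J+1)^3L}{R_J}\Big)_+\Big],\qquad
e_\ind\big((n+1)^2m\big)^2\le\Pr(I>n)+\frac{R_n}m .
\]
\end{lemma}

\begin{proof}
Let $u=\sum_l\phi_l(|z-c_l|)$, and choose unit vectors $\beta_l$ with $c_l\in\R\beta_l$. The $l$-th term is invariant under the orthogonal maps fixing $\beta_l$. By (i), on almost every sphere $|z|=s$ the function $\Pi_{2j}u$ is a linear combination of $Z^j_{\beta_1},\dots,Z^j_{\beta_L}$. On the same sphere $\Pi_{2j}f$ is a multiple of $U_j$. Lemma \ref{lem:corr} bounds the cosine of the angle between them, so
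\[
\|\Pi_{2j}(f-u)(s\,\cdot)\|_S^2\ge\Big(1-\frac{(j+1)^3L}{R_j}\Big)_+\|\Pi_{2j}f(s\,\cdot)\|_S^2 .
\]
Integration over the radius and summation over $j$ prove the first inequality.

For the second, let $f_n$ be the projection of $f$ onto $\cP_{2n}$. Then $\|f-f_n\|^2=\Pr(I>n)$. By $K$-invariance,
\[
f_n=\sum_{j\le n}U_j(z)\,v_j(|z|^2)\,e^{-|z|^2/2}
\]
with polynomials $v_j$ of degree at most $n-j$. Let $\beta$ be uniform on the unit sphere of $\R^p\times\{0\}$, and put
\[
X_\beta=\sum_{j\le n}(P)_j\|U_j\|_S^2\,Z^j_\beta(z)\,v_j(|z|^2)\,e^{-|z|^2/2}\in\cP_{2n}.
\]
The mean of $Z^j_\beta$ is $K$-invariant, and its inner product with $U_j$ is $1/(P)_j$. Hence $E[X_\beta]=f_n$. By \eqref{eq:R}, the $j$-th term of $X_\beta$ has $R_j$ times the squared norm of the $j$-th term of $f_n$. The terms are orthogonal, so $\|X_\beta\|^2\le R_n$. Maurey's argument gives an average of $m$ functions $X_\beta$ whose squared distance from $f$ is at most $\Pr(I>n)+R_n/m$.

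Each $X_\beta$ is a linear combination of the functions $(\beta\cdot z)^a|z|^{2b}e^{-|z|^2/2}$ with $a+2b\le2n$. By dominated convergence, such a function is the $L^2$ limit, as $\delta\downarrow0$, of
\[
\Big(\frac{e^{\delta\beta\cdot z}-1}\delta\Big)^a\Big(\frac{1-e^{-\delta|z|^2}}\delta\Big)^be^{-|z|^2/2}.
\]
For fixed $\beta$ and $\delta$, all these expressions lie in the span of the $(n+1)^2$ functions
\[
\exp\big(a'\delta\,\beta\cdot z-(\tfrac12+b'\delta)|z|^2\big),\qquad a'+2b'\le2n.
\]
Each of them is a multiple of a kernel in \eqref{eq:u}, and the second inequality follows.
\end{proof}

The lower bound involves $J$ and the upper bound involves $I$. The scale $t=\rho$ was chosen so that the two nearly coincide.

\begin{lemma}\label{lem:clt}
We have
\begin{equation}\label{eq:id}
\theta=\gamma\sinh^2\rho+(1-\gamma)\sinh^2(r-\rho),\qquad
\frac{(1+\theta)(\gamma+\theta)}{\theta(1-\gamma+\theta)}=\coth^2\rho .
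\end{equation}
Let $\omega^2=\frac\gamma{2(1-\gamma)}\sinh^22\rho$. As $d\to\infty$, both $(2I-\theta d)/(\omega\sqrt d)$ and $(2J-\theta d)/(\omega\sqrt d)$ converge in law to $N(0,1)$.
\end{lemma}

Here and in the next subsection we use the Bargmann transform (Bargmann \cite{Ba}). It is a unitary map from complex $L^2(\R^d)$ onto the Fock space of entire functions with orthonormal basis $\zeta^\nu/\sqrt{\nu!}$. It acts on each coordinate separately, commutes with rotations, and maps $\cP_n$ onto the polynomials of degree at most $n$. Unitary substitutions in $\zeta$ preserve the Fock norm. Up to positive constants,
\begin{equation}\label{eq:barg}
e^{-|z-c|^2/2}\mapsto e^{c\cdot\zeta/\sqrt2},\qquad
\exp(-\tfrac12e^{\pm2t}z_1^2)\mapsto\exp(\mp\tfrac12\zeta_1^2\tanh t),
\end{equation}
where the second formula is in one variable.

\begin{proof}
Put $A=\gamma\cosh2\rho$ and $B=(1-\gamma)\cosh2(r-\rho)$. By \eqref{eq:theta},
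\[
(A+B)^2=\gamma^2+(1-\gamma)^2+2\gamma(1-\gamma)\cosh2r=(1+2\theta)^2,\qquad A^2-B^2=2\gamma-1 .
\]
The first relation is the first identity in \eqref{eq:id}. The two together give $(1+2\theta)A=2\theta(1+\theta)+\gamma$. Substituting this into $\coth^2\rho=(A+\gamma)/(A-\gamma)$ gives the second identity.

The normalized squared Fock coefficients of $\exp(\mp\frac12\zeta_1^2\tanh t)$ define a law for the degree, with generating function $(\cosh^2t-s^2\sinh^2t)^{-1/2}$. This law has mean $\sinh^2t$ and variance $\frac12\sinh^22t$. By \eqref{eq:barg}, $2I$ is a sum of independent variables of this kind, $p$ with parameter $\rho$ and $q$ with parameter $r-\rho$. By \eqref{eq:id} and \eqref{eq:theta}, it has mean $\theta d$ and variance $\omega^2d$. The central limit theorem proves the claim for $I$.

The spherical Laplacian $-\sum_{i<k}(z_i\partial_k-z_k\partial_i)^2$ equals $\ell(\ell+d-2)$ on the range of $\Pi_\ell$. Write $f=\text{const}\cdot e^{-(a|x|^2+b|y|^2)/2}$. A rotation field inside one block annihilates $f$. Each of the other $pq$ fields maps $f$ to $(a-b)x_iy_kf$, whose squared norm is $(a-b)^2/(4ab)=\sinh^2r$. Therefore
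\[
E[2J(2J+d-2)]=pq\sinh^2r=\theta(1+\theta)d^2 .
\]
The mean and variance of $2I$ give
\[
E[2I(2I+d-2)]=\theta(1+\theta)d^2+(\omega^2-2\theta)d .
\]
Subtracting, we get $E[(2I-2J)(2I+2J+d-2)]\le\omega^2d$. Since $I\ge J\ge0$, it follows that $E|2I-2J|\le\omega^2d/(d-2)$, which is bounded. This proves the claim for $J$.
\end{proof}

\subsection{Common bandwidth complexity analysis}

The lower bounds in this subsection use Schmidt's theorem: the squared distance of a Hilbert--Schmidt kernel from the kernels of rank at most $L$ is the sum of its squared singular values after the $L$ largest. Counting typical singular values is a standard argument in entanglement theory (Bennett, Bernstein, Popescu and Schumacher \cite{BBPS}).

\begin{lemma}\label{lem:com}
$\log L_\com(\varepsilon)=\cE_\com d+O(\sqrt d)$.
\end{lemma}

\begin{proof}
Suppose $u$ has $L$ kernels with a common bandwidth, and $\|f-u\|<\varepsilon$. Choose the unit of length so that the kernels are $e^{-|z-c_l|^2/2}$. Then $f$ has the form \eqref{eq:f} for some real $t$.

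In Fock space, group the variables of each block in pairs $(\zeta_1,\zeta_2)$, and substitute $\zeta^\pm=(\zeta_1\pm i\zeta_2)/\sqrt2$. This substitution is unitary, and $\frac12(\zeta_1^2+\zeta_2^2)=\zeta^+\zeta^-$. View each function as a kernel, with the variables $\zeta^+$ on one side and all remaining variables on the other. By \eqref{eq:barg}, $u$ becomes a sum of $L$ exponentials of linear forms, so it has rank at most $L$.

Expanding each factor $e^{\pm\tau\zeta^+\zeta^-}$ in its power series shows that the squared singular values of $f$ are
\[
\pi(\nu)=\prod_i(1-\tau_i^2)\tau_i^{2\nu_i},\qquad \nu_i=0,1,2,\dots
\]
Here $\tau_i=\tanh|t|$ for $\lfloor p/2\rfloor$ indices, and $\tau_i=\tanh|r-t|$ for $\lfloor q/2\rfloor$ indices. Under the probability law $\pi$, the variable $-\log\pi(\nu)$ has mean
\[
\mu=\lfloor p/2\rfloor\psi(t)+\lfloor q/2\rfloor\psi(r-t)\ge(1-1/p)\,\cE_\com d .
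\]
Its variance is $\sum_i\tau_i^2(\log\tau_i^2)^2/(1-\tau_i^2)^2\le d/2$, uniformly in $t$. By Schmidt's theorem, the $L$ largest values of $\pi$ sum to at least $1-\varepsilon^2$. Chebyshev's inequality then gives, for every $s>0$,
\[
1-\varepsilon^2\le\frac d{2s^2}+Le^{s-\mu}.
\]
The choice $s^2=d/(1-\varepsilon^2)$ proves the lower bound.

For the upper bound take $t=t_*$. The normalized $x$-factor of $f$ has transform $F=\sum_ia_i(\zeta\cdot\zeta)^i$, with $\zeta\in\mathbb C^p$ and real $a_i$. Its degree has mean $p\sinh^2t_*$ and variance $O(d)$. So there is an $n$ with $2n=p\sinh^2t_*+O(\sqrt d)$ such that the terms with $i>n$ have total norm at most $\varepsilon/8$.

For $\beta$ uniform on the unit sphere of $\R^p$,
\[
E[(\beta\cdot\zeta)^{2i}]=m_i(\zeta\cdot\zeta)^i,\qquad m_i=(\tfrac12)_i/(P)_i .
\]
The same moments govern the correlations in \cite{BGO}. The Fock inner product of $(\beta\cdot\zeta)^{2i}$ and $(\beta'\cdot\zeta)^{2i}$ is $(2i)!(\beta\cdot\beta')^{2i}$, so $\|(\zeta\cdot\zeta)^i\|^2=(2i)!/m_i$. Consequently
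\[
X_\beta=\sum_{i\le n}\frac{a_i}{m_i}(\beta\cdot\zeta)^{2i}
\]
has the truncation of $F$ as its mean, and $\|X_\beta\|^2\le1/m_n$. By finite differences, $X_\beta$ is a limit of real combinations of $2n+1$ exponentials $e^{a\delta\beta\cdot\zeta}$. Maurey's argument now approximates $F$ within $\varepsilon/3$ by $O(n/m_n)$ kernels, and
\[
\log\frac1{m_n}=\sum_{i<n}\log\frac{p+2i}{1+2i}=\frac p2G\Big(\frac{2n}p\Big)+O(\log d)=\frac p2\psi(t_*)+O(\sqrt d).
\]
Treat the $y$-factor in the same way, with $q$ and $r-t_*$. The product of the two approximations has error at most $2\varepsilon/3+\varepsilon^2/9<\varepsilon$, and it has the stated number of kernels.
\end{proof}

The same tools give the order of convergence in $L$ when the dimension is fixed. Rates of this form for location mixtures appear in \cite{MWY}.

\begin{lemma}\label{lem:fixed}
For fixed $d$, $d_y$ and $T$ there are $c,C>0$ such that, for all large $L$,
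\[
\exp(-CL^{1/p})\le e_\ind(L)\le e_\com(L)\le\exp(-cL^{1/p}).
\]
\end{lemma}

\begin{proof}
In the coordinates \eqref{eq:rot}, an isotropic Gaussian of any bandwidth is a function of $\xi$ times a function of $(\eta,w)$. So \eqref{eq:u} has rank at most $L$ for this splitting. Take $t=r/2$ and $\tau=\tanh(r/2)$. The transform of $f$ is $e^{\mp\tau\zeta_\xi\cdot\zeta_\eta}$ times a function of $\zeta_w$. Its singular values are $(1-\tau^2)^{p/2}\tau^{\nu_1+\dots+\nu_p}$. More than $L$ indices $\nu$ have all entries at most $\lceil L^{1/p}\rceil$, and Schmidt's theorem gives the lower bound.

For the upper bound take $t=r$. The transform of $f$ then depends on $p$ variables only, and its Taylor polynomial of degree $n$ has error exponentially small in $n$. By finite differences, this polynomial is a limit of real combinations of $(n+1)^p$ real exponentials.
\end{proof}

\subsection{Nonnegative weight complexity analysis}

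\begin{lemma}\label{lem:pos}
$\log L_\pos(\varepsilon)=\cE_\pos d+O(\sqrt d)$. The upper bound is attained with a common bandwidth.
\end{lemma}

\begin{proof}
We use the original unit of length. Put $k=d-d_y$, and split $z=(z',z'')\in\R^{d_y}\times\R^k$ and $c=(c',c'')$. Let $\varphi_{c,v}$ and $f_{s,t}$ be the $L^2$ normalizations of
\[
\exp\Big(-\frac{|z-c|^2}{2v}\Big)\qquad\text{and}\qquad\exp\Big(-\frac{|z'|^2}{2s}-\frac{|z''|^2}{2t}\Big).
\]
Then $f=f_{1,\kappa}$. A Gaussian integration gives
\[
\langle\varphi_{c,v},f_{s,t}\rangle=\exp\big(-B_{d_y}(c',v,s)-B_k(c'',v,t)\big),
\]
where
\begin{align}
B_n(c,v,t)&=\frac n2\log\frac{v+t}{2\sqrt{vt}}+\frac{|c|^2}{2(v+t)}\ge0,\notag\\
\partial_tB_n(c,v,t)&=\frac1{2(v+t)^2}\Big(n\,\frac{t^2-v^2}{2t}-|c|^2\Big).\label{eq:dB}
\end{align}

Let $u=\sum_l\alpha_l\varphi_l$, with $\alpha_l\ge0$ and $\|f-u\|<\varepsilon$. Then $\langle u,f\rangle\ge1-\varepsilon$ and $\|u\|\le2$. Put $\delta=C/\sqrt d$, with $C$ to be chosen, and let $d$ be so large that $\delta\le1$ and $1+3\delta\le\kappa$. We divide the kernels $\varphi=\varphi_{c,v}$ into three types.

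\emph{Type 1:} $v\ge1+2\delta$. By \eqref{eq:dB}, $\partial_sB_{d_y}(c',v,s)\le-d_y\delta/40$ for $1\le s\le1+\delta$. Hence
\[
\langle\varphi,f\rangle\le e^{-d_y\delta^2/40}\langle\varphi,f_{1+\delta,\kappa}\rangle .
\]

\emph{Type 2:} $v<1+2\delta$ and $|c''|^2\le k\big(\frac{\kappa^2-v^2}{2\kappa}-2\delta\big)$. The function $(t^2-v^2)/(2t)$ has derivative at most $1$ for $t\ge v$. So \eqref{eq:dB} gives $\partial_tB_k(c'',v,t)\ge k\delta/(8\kappa^2)$ for $\kappa-\delta\le t\le\kappa$. Hence
\[
\langle\varphi,f\rangle\le e^{-k\delta^2/(8\kappa^2)}\langle\varphi,f_{1,\kappa-\delta}\rangle .
\]

\emph{Type 3:} all other kernels. For these,
\[
2B_k(c'',v,\kappa)\ge k\Big(\log\frac{v+\kappa}{2\sqrt{v\kappa}}+\frac{\kappa-v}{2\kappa}-2\delta\Big)\ge\cE_\pos d-O(\sqrt d),
\]
because the bracket decreases in $v$ on $(0,\kappa)$, and $v<1+2\delta$.

All weights and inner products are nonnegative, and $\langle u,f_{s,t}\rangle\le2$. For a large constant $C$, types 1 and 2 therefore contribute at most $(1-\varepsilon)/2$ to $\langle u,f\rangle$. Positivity also gives $\sum_l\alpha_l^2\le\|u\|^2\le4$, so $\sum_l\alpha_l\le2\sqrt L$. The contribution of type 3 then satisfies
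\[
\frac{1-\varepsilon}2\le2\sqrt L\,\exp\big(-\tfrac12\cE_\pos d+O(\sqrt d)\big),
\]
which is the lower bound.

For the upper bound write $\varphi_b=\varphi_{(0,b),1}$ for $b\in\R^k$. Then $f=\int\varphi_b\,\mu(db)$, where $\mu$ is a positive multiple of $N(0,(\kappa-1)I_k)$. The measure $\tilde\mu(db)=\langle\varphi_b,f\rangle\mu(db)$ has mass $\|f\|^2=1$, and by the formula for $B_k$ it equals $N(0,\frac{\kappa^2-1}{2\kappa}I_k)$. Choose $C$ so that the ball
\[
\Omega=\Big\{b:|b|^2\le k\,\frac{\kappa^2-1}{2\kappa}+C\sqrt k\Big\}
\]
satisfies $\tilde\mu(\Omega^c)\le\varepsilon^2/9$. For $b\sim\tilde\mu$ let $X=1_\Omega(b)\,\varphi_b/\langle\varphi_b,f\rangle$. We have $0\le f-E[X]\le f$ pointwise, so
\[
\|f-E[X]\|^2\le\langle f-E[X],f\rangle=\tilde\mu(\Omega^c)\le\varepsilon^2/9 .
\]
Also $\|X\|^2\le\sup_{b\in\Omega}e^{2B_k(b,1,\kappa)}=\exp(\cE_\pos d+O(\sqrt d))$. Maurey's argument completes the proof.
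\end{proof}

\subsection{Training loss and total variation analysis}\label{sec:other}

The exponential cost persists under two other error criteria. In this subsection $f$ is normalized as a probability density. When the samples follow $f$, the population form of the least squares loss in step (3) is $\int(u-f)^2f$. The estimate $u=0$ has loss $\int f^3$.

\begin{lemma}\label{lem:other}
Let $u$ have the form \eqref{eq:u}, and let $0<\varepsilon<1$.

(a) If $\int(u-f)^2f<\varepsilon^2\int f^3$, then $L$ is at least the number $L_\ind(\varepsilon)$ of the example in which $\kappa$ is replaced by $3\kappa/(\kappa+2)>1$.

(b) If $\|u-f\|_1\le\varepsilon$, then $\log L\ge p\log\cosh r-O(\sqrt d)$.
\end{lemma}

\begin{proof}
(a) Center $f$, and let $A$ be its inverse covariance, with eigenvalues $1$ and $1/\kappa$. The hypothesis says that $(u/f-1)^2$ has mean less than $\varepsilon^2$ under $N(0,(3A)^{-1})$. Put $B=2A+I_d$. Since $B\succeq3A$, this law is a mixture of the laws $N(c,B^{-1})$. So the mean is less than $\varepsilon^2$ under one of them.

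The density of that law is proportional to $(f\chi)^2$, where $\chi(z)=\exp(-|z|^2/4+z\cdot Bc/2)$. Hence $\|u\chi-f\chi\|<\varepsilon\|f\chi\|$. The function $u\chi$ again has the form \eqref{eq:u}. The function $f\chi$ is Gaussian with inverse covariance $A+I_d/2$, whose two eigenvalues have ratio $3\kappa/(\kappa+2)$.

(b) Use \eqref{eq:rot} and put $\bar\eta=(\eta,w)$. Let $f_1$ and $f_2$ be the marginal densities of $\xi$ and $\bar\eta$. Under $f$, the variable $\log(f/(f_1f_2))$ is a sum of $p$ independent, identically distributed terms of finite variance. Their mean is $\log\cosh r$, the mutual information of two Gaussians with correlation $\tanh r$.

Let $\delta=(1-\varepsilon)/4$. For a suitable $C$ and $a=\exp(p\log\cosh r-C\sqrt p)$, Chebyshev's and Markov's inequalities give, under $f$,
\[
\Pr(f<af_1f_2)\le\delta,\qquad\Pr(u<\delta f)\le\frac\varepsilon{1-\delta}\le1-3\delta .
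\]
Draw $n=\lceil\delta^2a/2\rceil$ independent points $(\xi^i,\bar\eta^i)$ from $f$, and form the matrix
\[
\mathsf M_{ik}=\frac{u(\xi^i,\bar\eta^k)}{f_1(\xi^i)f_2(\bar\eta^k)} .
\]
As in Lemma \ref{lem:fixed}, its rank is at most $L$. Each diagonal entry is at least $\delta a$ with probability at least $2\delta$. For $k\ne i$ we have $E|\mathsf M_{ik}|=\|u\|_1\le2$, so $\sum_{k\ne i}|\mathsf M_{ik}|<\delta a$ with probability at least $1-\delta$.

Each row is thus strictly diagonally dominant with probability at least $\delta$. In some realization at least $\delta n$ rows are. The corresponding principal submatrix is invertible, so $L\ge\delta n\ge\delta^3a/2$.
\end{proof}

Part (a) also covers the uniform pointwise mean squared error used in \cite{LB}. Fix the observations, and suppose a random estimate satisfies $\sup_zE[(u(z)-f(z))^2]<\varepsilon^2\int f^3$. Then one of its realizations satisfies the hypothesis of (a).

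\subsection{Unified Complexity Analysis}

We first compare the three exponents.

\begin{lemma}\label{lem:order}
$0<\cE_\ind\le\cE_\com<\cE_\pos$. Moreover, $\cE_\ind=\cE_\com$ if and only if $\gamma=\frac12$.
\end{lemma}

\begin{proof}
Fix $\gamma$ and let $r$ vary. Both $\cE_\ind$ and $\cE_\com$ tend to $0$ as $r\downarrow0$. Differentiating the first identity in \eqref{eq:id} and using \eqref{eq:theta} gives $d\theta/dr=\gamma\sinh2\rho$. By the second identity, by \eqref{eq:psi}, and by the equation defining $t_*$,
\[
\frac{d\cE_\ind}{dr}=\frac\gamma2\psi'(\rho)>0,\qquad\frac{d\cE_\com}{dr}=\frac\gamma2\psi'(t_*).
\]
If $\gamma=\frac12$, then $\rho=t_*=r/2$, and the exponents agree. If $\gamma<\frac12$, then $\rho>r-\rho$, so $\log\coth\rho<\log\coth(r-\rho)$. With \eqref{eq:theta} and \eqref{eq:psi} this gives $\gamma\psi'(\rho)<(1-\gamma)\psi'(r-\rho)$. Hence $\rho<t_*$ for every $r>0$, and $\cE_\ind<\cE_\com$.

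One of the choices $t=0$ and $t=r$ gives $\cE_\com\le\frac12(1-d_y/d)\psi(r)$. Since $\log\coth r<\coth r-1$,
\[
\tfrac12\psi(r)=\log\cosh r+\sinh^2r\,\log\coth r<\log\cosh r+e^{-r}\sinh r=\log\frac{\kappa+1}{2\sqrt\kappa}+\frac{\kappa-1}{2\kappa}.
\]
Therefore $\cE_\com<\cE_\pos$.
\end{proof}

The preceding lemmas now give the main result.

\begin{theorem}\label{thm:main}
Consider the filtering problem \eqref{eq:model}, with $T>0$ and $d_y/d\in(0,1)$ fixed and $d\to\infty$. The following statements hold for every observation path.

(a) If $\log L=\cE_\ind d+s\sqrt{\cV d}+o(\sqrt d)$ with $s\in\R$, then
\[
\lim e_\rad(L)^2=\lim e_\ind(L)^2=1-\Phi(s).
\]

(b) For every fixed $0<\varepsilon<1$,
\begin{align*}
\log L_\star(\varepsilon)&=\cE_\ind d+\sqrt{\cV d}\;\Phi^{-1}(1-\varepsilon^2)+o(\sqrt d),\qquad\star\in\{\rad,\ind\},\\
\log L_\com(\varepsilon)&=\cE_\com d+O(\sqrt d),\\
\log L_\pos(\varepsilon)&=\cE_\pos d+O(\sqrt d).
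\end{align*}

(c) $0<\cE_\ind\le\cE_\com<\cE_\pos$, with $\cE_\ind=\cE_\com$ exactly when $d_y=d/2$.
\end{theorem}

\begin{proof}
Take logarithms in \eqref{eq:R}, and compare each of the four monotone sums with an integral. For $j=O(d)$ this gives
\[
\log R_j=\frac d2\int_0^{2j/d}\log\frac{(1+v)(\gamma+v)}{v(1-\gamma+v)}\,dv+O(\log d).
\]
For fixed real $a$ let $n_a=\lfloor(\theta d+a\omega\sqrt d)/2\rfloor$. By \eqref{eq:id}, the integrand equals $2\log\coth\rho$ at $v=\theta$. Since $\sqrt\cV=\omega\log\coth\rho$, we obtain
\[
\log R_{n_a}=\cE_\ind d+a\sqrt{\cV d}+O(\log d).
\]

Let $a<s$ and $m=\lfloor L/(n_a+1)^2\rfloor$. Then $R_{n_a}/m\to0$. Lemmas \ref{lem:two} and \ref{lem:clt} give
\[
\limsup e_\ind(L)^2\le1-\Phi(a).
\]
Let $s<b<b'$. Then $(j+1)^3L/R_j\to0$ uniformly for $n_b<j\le n_{b'}$. The same lemmas give
\[
\liminf e_\rad(L)^2\ge\Phi(b')-\Phi(b).
\]
Now let $a\uparrow s$, $b\downarrow s$ and $b'\to\infty$. Since $e_\rad\le e_\ind$, part (a) follows.

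The errors are nonincreasing in $L$, so (a) implies the first line of (b). The other two lines are Lemmas \ref{lem:com} and \ref{lem:pos}. Part (c) is Lemma \ref{lem:order}.
\end{proof}

For example, if $T=3$ and one quarter of the coordinates are observed, then
\[
\cE_\ind\approx0.115,\qquad\cE_\com\approx0.122,\qquad\cE_\pos\approx0.449 .
\]

The theorem limits every possible convergence analysis of the algorithm. If $L\le e^{(\cE_\ind-\delta)d}$ for some $\delta>0$, every output has relative $L^2$ error at least $1-o(1)$, which is no better than the estimate $0$. Next, suppose that a bound $C_dL^{-\beta_d}$ on the relative error holds for all $L$, with $\beta_d>0$. Taking $L=\lceil e^{\cE_\ind d}\rceil$ in (a) gives
\[
C_d\ge\tfrac12\exp(\beta_d\,\cE_\ind d)\qquad\text{for large }d .
\]
A bounded constant therefore forces $\beta_d=O(1/d)$, which is the order of the exponent $2/(4+d)$ in \cite{LB}. An exponent that does not depend on $d$ forces an exponentially large constant.

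\section{Conclusions}

We have determined how many kernels the FBSDE filter needs in order to represent the posterior of a partially observed Brownian motion. In fixed dimension the best error is $\exp(-\Theta(L^{1/p}))$, with or without individual bandwidths. In high dimension the error falls from $1$ to $0$ as $\log L$ crosses $\cE_\ind d$, within a window of width $\sqrt d$, and no other radial profile moves this threshold. Individual bandwidths can lower the exponent, but only together with signed weights. The obstruction is the isotropy of the kernels, since one Gaussian with a trained covariance matrix represents this posterior exactly.

The lower bounds apply to every run of the algorithm. The upper bounds concern representation only: the signed constructions use large cancelling weights, and we do not claim that gradient descent finds them. For the training loss and for total variation we have proved exponential lower bounds, but not the optimal exponents. Covariances with more than two distinct eigenvalues are also left open.

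\end{document}
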